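\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corol}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Var{\mathrm{Var}}
\def\eps{\varepsilon}
\def\etal{{\em et al.}}
\def\pB{{\widetilde{B}^\eps}}
\def\pL{{\widetilde{L}^\eps}}
\def\hB{{\widehat{B}^\eps}}

\title[Mean Busy Period of a Variable $M/M/1$ Queue]{Second Order Expansion of the Mean Busy Period of a Variable $\mathbf{M/M/1}$ Queue:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The service rate $\mu$ of a stable $M/M/1$ queue is replaced by $\mu+\eps p(X(t))$, where $p$ is bounded and $(X(t))$ is an independent stationary process. Antunes, Fricker, Guillemin and Robert expanded to order $\eps^2$ the mean duration of a busy period starting at time $0$ with one customer, by means of a coupling and a case analysis. We give a short proof of their theorem. The balance between arrivals and departures reduces the second order term to the first derivative of a likelihood ratio, whose contribution follows from the Markov property. We show that, whatever the sign of $p$, the four terms of their coefficient add up to $\E[(\int_0^Bp(X(t))\,dt)^2]/(2\mu)$, where $B$ is the unperturbed busy period.
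\end{abstract}

\maketitle

\hrule
\tableofcontents
\hrule

\section{Introduction}

This paper deals with a single server queue with arrival rate $\lambda$ and service rate $\mu+\eps p(X(t))$ at time $t$. Here $0<\lambda<\mu$, the function $p$ is bounded, the environment $(X(t))$ is stationary and is not influenced by the queue, and $\eps$ is small. Such a queue represents a link on which elastic flows use the capacity left over by a small amount of unresponsive traffic. The reduced service rate (RSR) approximation replaces the variable rate by its mean value, and one would like to know the resulting error.

For the mean busy period, the answer was given by Antunes \etal~\cite{AFGR}. The approximation is exact at order $\eps$, and their main theorem \cite[Theorem~10]{AFGR} expresses the coefficient of $\eps^2$ as a difference $a_--a_+$ built from four expectations. Their proof couples the perturbed queue with the standard one by adding departures when $p>0$ and canceling departures when $p<0$. It then goes through the possible types and positions of the first two modifications, and the remaining configurations have to be shown to be negligible. We know of no other proof. The same coupling is applied in Antunes \etal~\cite{AFGR2} to the area under the queue length process. Fricker \etal~\cite{FGR} use operator theory to expand the stationary distribution in an Ornstein--Uhlenbeck environment.

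The tools used below are classical. Likelihood ratios are a standard way of differentiating an expectation with respect to a rate, see Reiman and Weiss~\cite{RW}. Power series expansions with respect to a Poisson intensity are studied in Zazanis~\cite{Zazanis} and Last~\cite{Last}. We also use a form of Wald's identity and the usual matching of upward and downward crossings of a level. For related expansions of first passage times of diffusions, see Lindner~\cite{Lindner} and Walter \etal~\cite{WPS}.

Our starting point is that a busy period contains exactly one more departure than it contains arrivals. For the duration $\pB$ of the perturbed busy period, this gives
\[
(\mu-\lambda)\,\E(\pB)=1-\eps\,\E\left(\int_0^{\pB}p(X(t))\,dt\right).
\]
Because of the factor $\eps$, the last expectation is needed only to the first order, so that pairs of modified departures never appear. A likelihood ratio provides this first order for both signs of $p$ at once, and a single bound controls the remainder. The outcome is
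\begin{equation}\label{main}
\E(\pB)=\frac{1}{\mu-\lambda}-\eps\,\frac{\E[p(X(0))]}{(\mu-\lambda)^2}
+\frac{\eps^2}{2\mu}\,\E\left[\left(\int_0^Bp(X(t))\,dt\right)^2\right]+O(\eps^3),
\end{equation}
where $B$ is an unperturbed busy period independent of $(X(t))$. The lemma used to compute this coefficient also shows that it equals $a_--a_+$. For $p\geq0$, an equivalent one-term formula is already in \cite[Section~5.1]{AFGR}; to our knowledge, its validity for every bounded $p$ has not been noticed. No result of~\cite{AFGR} is used in the proof, and the assumption made there that the environment is an ergodic Markov process is not needed.

Section~\ref{model} introduces the model and two exact identities. They yield the power series expansion and its first order term in Section~\ref{first}. In Section~\ref{second} the second order term is computed and identified with $a_--a_+$. Section~\ref{appli} draws some consequences for the RSR approximation. An elementary moment bound is proved in the Appendix.

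\section{Model}\label{model}

\subsection{Notation and Assumptions}
Let $0<\lambda<\mu$ and $\rho=\lambda/\mu$. The environment $(X(t))$ is a stationary, jointly measurable process and $p$ is a measurable function with $|p|\leq M$. We write
\[
q(t)=p(X(t)),\qquad q^{\pm}(t)=\max(\pm q(t),0),\qquad m=\E(q(0)).
\]
As only small values of $\eps\geq 0$ matter, we assume that $\eps M<\mu-\lambda$.

\medskip
\paragraph{\bf The standard queue}
The process $(L(t))$ is the number of customers in an $M/M/1$ queue with rates $\lambda$ and $\mu$. It is independent of $(X(t))$, and $L(0)=1$. Its hitting time of $0$ is $B$, and $D_1<\cdots<D_N=B$ are the departure times in $(0,B]$. Primes, as in $B'$, $N'$, $D_k'$, refer to a copy of this busy period which is independent of everything else. The time $B_n$ needed to empty the queue from level $n$ is a sum of $n$ independent copies of $B$, one for each level, with $B_0=0$. By Lemma~\ref{moment} of the Appendix, $B+N$ has a finite exponential moment.

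\medskip
\paragraph{\bf The perturbed queue}
Conditionally on the environment, the process $(\pL(t))$ starts from $1$, jumps by $+1$ at rate $\lambda$ and, when it is positive, jumps by $-1$ at rate $\mu+\eps q(t)$. Its hitting time of $0$ is $\pB$.

\medskip
Besides the Markov property, we use the {\em compensation formula}, see Br\'emaud~\cite[Chapter~II]{Bremaud}: if a point process $(\tau_k)$ has intensity $(h(t))$ and $(Y(t))$ is non-negative and predictable, then
\[
\E\left(\sum_k Y(\tau_k)\right)=\E\left(\int_0^\infty Y(t)h(t)\,dt\right).
\]
It will be applied to arrivals and to departures, for the filtration generated by the whole environment and the past of the queue. The initial customer is not counted as an arrival.

\begin{prop}[Balance of Arrivals and Departures]\label{balance}
The variable $\pB$ is integrable and
\begin{equation}\label{eqbalance}
(\mu-\lambda)\,\E(\pB)=1-\eps\,\E\left(\int_0^{\pB}q(s)\,ds\right).
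\end{equation}
In particular, $\E(B)=1/(\mu-\lambda)$.
\end{prop}

\begin{proof}
The number of departures minus the number of arrivals in $(0,t\wedge\pB]$ is at most $1$. By the compensation formula, its mean is
\[
\E\left(\int_0^{t\wedge\pB}(\mu-\lambda+\eps q(s))\,ds\right)\geq(\mu-\lambda-\eps M)\,\E(t\wedge\pB).
\]
Hence $\E(\pB)<\infty$. Both numbers are then integrable for $t=\infty$ as well, and in that case their difference is exactly $1$.
\end{proof}

\subsection{Changing the Measure}
A busy period with $n$ departures has $2n-1$ jumps. It is determined by the order in which arrivals and departures occur and by the jump times. Fix an admissible order, and denote the departure times by $d_1<\cdots<d_n=b$. Given the environment, the density of the $2n-1$ jump times of the perturbed queue is the product of the rates of these jumps and of the probabilities that no jump occurs in between, namely
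\begin{equation}\label{density}
\lambda^{n-1}\prod_{i=1}^n(\mu+\eps q(d_i))\,\exp\left(-(\lambda+\mu)b-\eps\int_0^bq(s)\,ds\right).
\end{equation}
Both busy periods are almost surely finite, by Proposition~\ref{balance}. Dividing~\eqref{density} by its value at $\eps=0$ therefore gives the likelihood ratio of the perturbed busy period with respect to the standard one,
\[
Z_\eps=e^{-\eps I}\prod_{i=1}^N\left(1+\frac{\eps q(D_i)}{\mu}\right),\qquad\text{where } I=\int_0^Bq(s)\,ds.
\]
Consequently,
\begin{equation}\label{LR}
\E\left(\int_0^{\pB}q(s)\,ds\right)=\E(IZ_\eps).
\end{equation}

\section{Busy Period: First order term}\label{first}

From now on only the standard queue is involved in the calculations. Set
\[
S=\frac1\mu\sum_{i=1}^Nq(D_i),
\]
so that the power series of $Z_\eps$ begins with $1+\eps(S-I)$.

\begin{prop}[Power Series Expansion]\label{series}
For small $\eps$, the quantity $\E(\pB)$ is the sum of a convergent power series in $\eps$, and
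\[
\E(\pB)=\frac1{\mu-\lambda}-\eps\,\frac{m}{(\mu-\lambda)^2}+\eps^2\,\frac{\E(I^2)-\E(IS)}{\mu-\lambda}+O(\eps^3).
\]
\end{prop}

\begin{proof}
Equations~\eqref{eqbalance} and~\eqref{LR} give $(\mu-\lambda)\E(\pB)=1-\eps\E(IZ_\eps)$. The Taylor coefficients of $e^{-\eps I}$ and of $1+\eps q(D_i)/\mu$ are bounded in absolute value by those of $e^{\eps MB}$ and of $e^{\eps M/\mu}$, respectively. The absolute values of the terms of the series of $IZ_\eps$ thus add up to at most
\[
MB\,e^{\eps M(B+N/\mu)},
\]
which is integrable for small $\eps$ by Lemma~\ref{moment}. The expectation can therefore be taken term by term. Finally, $\E(I)=m\E(B)$ by independence and stationarity.
\end{proof}

\section{Busy Period: Second order term}\label{second}

All the expectations of this section are evaluated with the following lemma on the standard queue.

\begin{lem}\label{sums}
Let $f$ be a Borel function on $\R_+$ such that $|f(t)|\leq Ct$ for some constant $C$, and let $J(f)=\E(\int_0^Bf(t)\,dt)$. Then
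\begin{align}
\E\left(\sum_{i=1}^Nf(D_i)\right)&=\mu J(f),\label{sa}\\
\E\left(\sum_{i=1}^Nf(B-D_i)\right)&=\lambda J(f),\label{sb}\\
\E\left(\sum_{i=1}^Nf(B+B'-D_i)\right)&=\mu J(f).\label{sc}
\end{align}
\end{lem}

\begin{proof}
Since $J(|f|)\leq C\E(B^2)<\infty$, we may assume that $f\geq0$. Equation~\eqref{sa} is the compensation formula. Put $g(n)=\E(f(B_n))$, so that $g(0)=0$. The Markov property at each time $t$ gives
\begin{equation}\label{occ}
\E\left(\int_0^Bg(L(t))\,dt\right)=\E\left(\int_0^Bf(B-t)\,dt\right)=J(f).
\end{equation}
By the strong Markov property at the times $D_i$, and because $B_n+B'$ is distributed as $B_{n+1}$, the left hand sides of~\eqref{sb} and~\eqref{sc} are the respective means of
\[
\sum_{i=1}^Ng(L(D_i))\qquad\text{and}\qquad\sum_{i=1}^Ng(L(D_i)+1)=\sum_{i=1}^Ng(L(D_i-)).
\]
The second sum has mean $\mu J(f)$, by the compensation formula and~\eqref{occ}. For each $n\geq1$, a busy period has as many jumps from $n+1$ to $n$ as from $n$ to $n+1$. As $g(0)=0$, the first sum is thus equal to the sum of $g(L(t-))$ over the arrival times $t$ in $(0,B]$. Its mean is $\lambda J(f)$, again by the compensation formula and~\eqref{occ}.
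\end{proof}

Define
\[
F(t)=\int_0^t\E(q(0)q(v))\,dv,\quad\text{so that}\quad J(F)=\E\left(\int_0^B(B-v)\,\E(q(0)q(v))\,dv\right).
\]

\begin{prop}[Second Order Coefficient]\label{coef}
The coefficient of $\eps^2$ in $\E(\pB)$ is $J(F)/\mu=\E(I^2)/(2\mu)$.
\end{prop}

\begin{proof}
For $0\leq t\leq b$, stationarity gives
\begin{equation}\label{split}
\E\left(q(t)\int_0^bq(s)\,ds\right)=F(t)+F(b-t).
\end{equation}
The environment is independent of the standard queue. By conditioning on the latter and then using~\eqref{sa} and~\eqref{sb}, we get
\begin{align*}
\E(I^2)&=\E\left(\int_0^B\big(F(t)+F(B-t)\big)\,dt\right)=2J(F),\\
\E(IS)&=\frac1\mu\,\E\left(\sum_{i=1}^N\big(F(D_i)+F(B-D_i)\big)\right)=(1+\rho)J(F).
\end{align*}
By Proposition~\ref{series}, the coefficient is $(1-\rho)J(F)/(\mu-\lambda)=J(F)/\mu$.
\end{proof}

Expansion~\eqref{main} is now proved. It remains to recover the expression of the coefficient given in~\cite{AFGR}, which we recall.

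A {\em sub-busy period} of the standard queue runs from a jump from $1$ to $2$ until the next return to $1$. Let $H$ be the number of sub-busy periods in $(0,B]$. For $i\leq H$, take the beginning of the $i$th one as the origin of time; then $D^i_1,\ldots,D^i_{N_i}$ denote its departure times and $A_i$ denotes the time at which the whole busy period ends.\footnote{This is the convention of \cite[Lemma~7]{AFGR}. The superscript of $D_j^i$ is omitted in the formula for $a_+$ printed there.} The constants of~\cite{AFGR} are
\begin{equation}\label{apm}
a_+=-\frac{T_1}{\mu}-\frac{T_2}{\mu^2(1-\rho)},\qquad
a_-=\frac{1}{\mu^2(1-\rho)}\left(-T_3+\frac{T_4}{\mu}\right),
\end{equation}
where
\begin{align*}
T_1&=\E\left(\int_0^B(B-v)\,\E(q^+(0)q^+(v))\,dv\right),\\
T_2&=\E\left(\sum_{i=1}^H\sum_{j=1}^{N_i}\int_0^{A_i}q^-(D^i_j)\,q^+(s)\,ds\right),\\
T_3&=\E\left(\sum_{i=1}^N\int_0^{B+B'}q^-(D_i)\,q^+(s)\,ds\right),\\
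T_4&=\E\left(\sum_{i=1}^N\sum_{k=1}^{N'}q^-(0)\,q^-(B-D_i+D'_k)\right).
\end{align*}

\begin{prop}\label{ident}
The constants~\eqref{apm} satisfy $a_--a_+=J(F)/\mu$.
\end{prop}

\begin{proof}
For signs $\sigma$ and $\tau$, let $F_{\sigma\tau}(t)=\int_0^t\E(q^\sigma(0)q^\tau(v))\,dv$. Then
\[
F=F_{++}-F_{+-}-F_{-+}+F_{--}\qquad\text{and}\qquad T_1=J(F_{++}).
\]

After its $i$th jump from $1$ to $2$, the queue descends to $1$ and then to $0$ in two independent busy periods, by the strong Markov property. Given $H\geq i$, the vector $(N_i,(D^i_j),A_i)$ is therefore distributed as $(N,(D_j),B+B')$. Hence
\[
T_2=\sum_{i\geq1}\P(H\geq i)\,T_3=\sum_{i\geq1}\left(\frac{\lambda}{\lambda+\mu}\right)^iT_3=\rho\,T_3.
\]

Splitting the integral in $T_3$ at $D_i$ as in~\eqref{split}, and using~\eqref{sa} and~\eqref{sc}, we obtain
\[
T_3=\E\left(\sum_{i=1}^N\big(F_{+-}(D_i)+F_{-+}(B+B'-D_i)\big)\right)=\mu J(F_{+-}+F_{-+}).
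\]

For fixed $u\geq0$, the compensation formula for the departures $(D_k')$ gives
\[
\E\left(\sum_{k=1}^{N'}q^-(0)\,q^-(u+D_k')\right)=\mu\,\E\big(F_{--}(u+B')-F_{--}(u)\big).
\]
We condition on the first busy period, take $u=B-D_i$ and sum over $i$. Equations~\eqref{sc} and~\eqref{sb} then yield $T_4=\mu(\mu-\lambda)J(F_{--})$. Altogether,
\[
a_--a_+=\frac{T_1}{\mu}-\frac{T_3}{\mu^2}+\frac{T_4}{\mu^2(\mu-\lambda)}
=\frac{J(F_{++}-F_{+-}-F_{-+}+F_{--})}{\mu}=\frac{J(F)}{\mu}.\qedhere
\]
\end{proof}

Propositions~\ref{series}, \ref{coef} and~\ref{ident} together prove the following result, which contains the main theorem of~\cite{AFGR}.

\begin{theo}\label{theorem}
Assume that $0<\lambda<\mu$, that $(X(t))$ is stationary and jointly measurable, and that $p$ is bounded and measurable. For small $\eps$, the quantity $\E(\pB)-\E(B)$ is the sum of a convergent power series in $\eps$ without constant term. The coefficient of $\eps$ is $-\E[p(X(0))]/(\mu-\lambda)^2$, and that of $\eps^2$ is
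\[
a_--a_+=\frac1{2\mu}\,\E\left[\left(\int_0^Bp(X(t))\,dt\right)^2\right],
\]
with $a_+$ and $a_-$ defined by~\eqref{apm}.
\end{theo}

\section{Applications}\label{appli}

The assumptions in this section are those of Theorem~\ref{theorem}; in particular, $p$ may change sign. Let $C_p(v)=\E(q(0)q(v))-m^2$, and let $\hB$ be the busy period of the $M/M/1$ queue with rates $\lambda$ and $\mu+\eps m$.

\subsection{Perturbation Functions of Arbitrary Sign}
The next statement extends the comparisons of \cite[Section~5]{AFGR}, which are formulated for $p$ of constant sign and, as regards the sign of the error, for $C_p\geq0$.

\begin{corol}[Error of the RSR Approximation]\label{rsr}
We have $\E(\pB)-\E(\hB)=\Delta\eps^2+O(\eps^3)$, where
\begin{equation}\label{Delta}
\Delta=\frac1\mu\,\E\left(\int_0^B(B-v)\,C_p(v)\,dv\right)=\frac1{2\mu}\,\E\left[\left(\int_0^B(q(t)-m)\,dt\right)^2\right].
\end{equation}
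Moreover, $\Delta>0$ whenever $\Var[p(X(0))]>0$.
\end{corol}

\begin{proof}
Subtract the expansion for the constant function $m$ from the expansion for $p$. By Proposition~\ref{coef}, this gives the first expression of $\Delta$. The second one is the identity $2J(F)=\E(I^2)$ for the function $p-m$.

Suppose that $\Delta=0$. The variable $B$ is independent of the environment and, by~\eqref{density}, has a positive density. Almost surely, the continuous function $b\mapsto\int_0^b(q(t)-m)\,dt$ then vanishes identically, so that $q(t)=m$ for almost all $t$. Fubini's theorem and stationarity give $\Var[q(0)]=0$.
\end{proof}

\subsection{Exponential Correlations}
If $C_p(v)=\Var[p(X(0))]\,e^{-\alpha v}$ for some $\alpha>0$, integration in~\eqref{Delta} gives
\[
\Delta=\frac{\Var[p(X(0))]}{\mu\alpha^2}\left(\frac{\alpha}{\mu-\lambda}-1+\E\left(e^{-\alpha B}\right)\right).
\]
The Laplace transform of $B$ is classical, see Cohen~\cite{Cohen}:
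\[
\E\left(e^{-\alpha B}\right)=\frac{\lambda+\mu+\alpha-\sqrt{(\lambda+\mu+\alpha)^2-4\lambda\mu}}{2\lambda}.
\]
The closed form obtained in \cite[Section~5.1]{AFGR} for $p\geq0$ therefore holds for every bounded $p$. This includes the case $p\leq0$, for which no closed form was given there.

\subsection{Fast Environments}
Replacing $(X(t))$ by $(X(\alpha t))$ replaces $C_p(v)$ by $C_p(\alpha v)$ in~\eqref{Delta}. If $C_p$ vanishes at infinity, then $\Delta$ tends to $0$ as $\alpha\to\infty$, by dominated convergence. This recovers the averaging property of \cite[Section~5.3]{AFGR}.

\section{Appendix: An exponential moment for the $M/M/1$ queue}

The following fact is well known; a proof is included for completeness.

\begin{lem}\label{moment}
There exists $\theta>0$ such that $\E(e^{\theta(B+N)})<\infty$.
\end{lem}

\begin{proof}
The variable $B$ is almost surely finite. On the event $\{N=n\}$, the jumps occur in one of at most $2^{2n-1}$ orders. For each of them, we integrate $e^{\theta(b+n)}$ against the density~\eqref{density} with $\eps=0$, taking the $2n-1$ holding times as variables. For $0<\theta<\lambda+\mu$, this gives
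\[
\E\left(e^{\theta(B+N)}\right)\leq\sum_{n\geq1}\lambda^{n-1}\left(\mu e^{\theta}\right)^n\left(\frac{2}{\lambda+\mu-\theta}\right)^{2n-1}.
\]
Since $4\lambda\mu<(\lambda+\mu)^2$, this geometric series converges for small $\theta$.
\end{proof}

\end{document}
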